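# Which Networks Let Liquid Democracy Find the Truth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In liquid democracy, each voter either votes or passes all the votes she holds to a neighbor in a social network. In a binary election with a correct alternative, the network thus limits which weighted majority rules can be used. Becker, D'Angelo, Delfaraz and Gilbert [1] showed that strong connectivity makes the best delegation easy to approximate within a factor 1/2. The best delegation may itself be poor, however, even when the electorate collectively knows the answer.

We ask on which networks some delegation is almost surely correct whenever some nonnegative weighting of the voters is. We answer this question for all strongly connected networks, with independent voters and centrally chosen delegations. If voters may be misinformed, the undirected networks with this property are exactly the vertex expanders. For directed networks, expansion is replaced by an explicit cut parameter $\kappa$. If nobody is misinformed, it is necessary and sufficient that small sets expand. The results are quantitative. Let $I$ be the sum of $(2p-1)^2$ over the voters of accuracy $p>1/2$. We compute in polynomial time a delegation that errs with probability $\exp(-\Omega(\kappa I))$. On every strongly connected network, the factor $\kappa$ is optimal up to a constant in the worst case over accuracies. The same holds for small-set expansion when nobody is misinformed.

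## 1 Introduction

*Liquid Democracy* (LD) lets votes travel along the arcs of a social network until they reach a voter who casts them. Such a voter is called a *guru*, and her weight is the number of votes she casts. When the election has a correct outcome, the *ground truth*, the appeal of LD is that it can imitate a good weighted majority rule. It is well understood what such a rule looks like [17, 19]: it consults every informed voter, with a weight that increases with her accuracy. LD can only imitate it imperfectly, because votes must follow arcs and votes that meet are never separated again.

Kahng, Mackenzie and Procaccia [14] and Caragiannis and Micha [7] proved negative results for local delegation mechanisms. The latter authors also introduced the *Optimal Delegation Problem* (ODP), in which a central authority chooses the delegations so as to maximize the probability of electing the ground truth. Becker et al. [1] proved that ODP is NP-hard to approximate within any polylogarithmic factor. They also gave a 1/2-approximation under either of two hypotheses: the network is strongly connected, or no voter is *misinformed*, that is, less accurate than a coin. They concluded that connecting voters and educating them are two ways to make LD work.

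This leaves open how much connectivity LD needs, of which kind, and how much of it education can replace. An approximation ratio does not settle the matter, since it compares two delegations in the same network. We compare the best delegation with the best weighted majority rule. Informally, a family of networks is *reliable* if, wherever the informed voters are placed, the error of the former vanishes whenever the error of the latter does.

**Our Contribution.** We characterize the reliable families of strongly connected networks (Theorem 6.1).

- If misinformed voters are allowed, a family is reliable if and only if a cut parameter $\kappa$ is bounded away from zero. For undirected networks, $\kappa$ lies between $h/6$ and $4h$, where $h$ is the vertex expansion. The criterion is the same if all accuracies must be at least a fixed $r<1/2$.
- If no voter is misinformed, a family is reliable if and only if its small-set expansion $\eta$ is bounded away from zero. This condition is strictly weaker.

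Both statements follow from bounds that hold for each individual network (Theorems 4.1 and 5.1). Suppose that the electorate holds information $I$, as defined in the abstract. Unrestricted weights then achieve error at most $e^{-I/2}$. We find in polynomial time a delegation with error $e^{-\Omega(\kappa I)}$, or $e^{-\Omega(\eta I)}$ without misinformation. Conversely, one can place information of order $1/\kappa$, respectively $1/\eta$, in the network so that every delegation errs with probability at least $1/40$. We have not optimized the constants.

For instance, 4-regular expanders are reliable. Two equal cliques that share about $n/\log n$ of the $n$ voters are reliable only in the absence of misinformation, although their degrees and vertex connectivity are far larger.

## 2 Related Work

Nitzan and Paroush [17] and Shapley and Grofman [19] showed that log-odds weights are optimal for independent voters. Berend and Kontorovich [2] bounded the error of this rule from above and below, and characterized when it vanishes. Our Proposition 3.1 is a simple variant of their bounds. Zhang and Grossi [21] showed that the optimal weights can be realized on a complete network if voters may split their votes. We use the same kind of benchmark, but with indivisible votes and general networks.

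Most positive results on the accuracy of LD use direct voting as the benchmark. Berinsky et al. [3] analyze random delegations. Chatterjee et al. [8], whose question is the closest to ours, exhibit classes of graphs on which local mechanisms improve on direct voting. Gilbert et al. [10] extend this approach to correlated voters. These works give sufficient conditions for particular mechanisms. Our conditions are necessary and sufficient, and they concern all delegations and a stronger benchmark. Like those of [1, 7], they assume central coordination.

Gölz et al. [11] observed that delegations are *confluent flows*, and used this to reduce the largest voting weight. Chen et al. [9] showed that a flow to $k$ sinks can be made confluent while increasing the maximum congestion by a factor $1+\ln k$, and that a logarithmic factor is unavoidable. A logarithmic loss would not give a characterization. In Lemma 4.2 we therefore take their rounding operations and analyze the sum of the squared weights.

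Lastly, the Győri–Lovász theorem, for which Hajiaghayi et al. [12] recently gave a polynomial-time algorithm, realizes any positive integer weights summing to $n$ on any $k$ gurus of a $k$-connected network. We need approximate weights on sets of gurus that may be much larger than the connectivity.

## 3 Preliminaries

We use the model of [1, 7]. A *network* is a directed graph $G=(V,E)$ on an odd number $n\ge3$ of voters. **All networks are assumed to be strongly connected.** An undirected edge stands for two opposite arcs.

In a *delegation* $d$, each voter either votes or delegates to an out-neighbor, and there are no cycles. Thus $d$ partitions $V$ into trees whose arcs point toward their roots, the gurus. All trees in this paper are subgraphs of $G$ oriented in this way. The weight $w_d(v)$ is the size of the tree of $v$ if $v$ is a guru, and $0$ otherwise. We write $\|\cdot\|$ for the Euclidean norm.

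Voter $v$ has *accuracy* $p_v\in[0,1]$ and *bias* $b_v=2p_v-1$, and $p_{\max}=\max_v p_v$. Her opinion $\xi_v$ is $+1$ (correct) with probability $p_v$ and $-1$ otherwise, independently of the others. In algorithmic statements, accuracies are rational. The error of a delegation and the error of the best delegation are

$$\varepsilon(d,p)=\Pr\Big[\sum_v w_d(v)\xi_v<0\Big],\qquad \varepsilon_G(p)=\min_d\varepsilon(d,p).$$

Let $\varepsilon^*(p)$ be the least error of a weighted majority rule with arbitrary nonnegative real weights, ties being broken by a fair coin. Clearly $\varepsilon^*(p)\le\varepsilon_G(p)$. For $r\in[0,1/2]$, we study the following property.

> **Reliability.** A sequence of networks $(G_k)$ is *$r$-reliable* if $\varepsilon^*(p^k)\to0$ implies $\varepsilon_{G_k}(p^k)\to0$, for every sequence of accuracy vectors $p^k$ on $G_k$ with all entries at least $r$.

The *information* of the electorate is

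$$I(p)=\sum_{v:\,b_v>0}b_v^2 .$$

The next two statements are proved by standard arguments in Appendix A.

**Proposition 3.1.** *We have $\varepsilon^*(p)\le\min\{1-p_{\max},\,e^{-I(p)/2}\}$. If $p_{\max}<1$, then $\varepsilon^*(p)\ge\frac14e^{-I(p)/(1-p_{\max})}$.*

In particular, $\varepsilon^*\to0$ if and only if $\max\{I,\,1/(1-p_{\max})\}\to\infty$.

**Lemma 3.2.** *Let $d$ be a delegation, $w=w_d$ and $\mu=\sum_v w(v)b_v$.*

*(a) If $\mu\ge0$, then $\varepsilon(d,p)\le\exp(-\mu^2/(2\|w\|^2))$.*

*(b) If $|b_v|\le1/2$ for all $v$ and $\mu\le\|w\|/10$, then $\varepsilon(d,p)\ge1/40$.*

We also record two elementary inequalities. First, for $M,U>0$, comparison with the integral over $(0,\infty)$ gives

$$\sum_{s\ge1}\min\{U,\,M/s\}^2\le2MU.\tag{1}$$

Second, let numbers $x_g\ge0$ satisfy $\sum_g x_g=M>0$ and $\sum_g x_g^2\le H$. Then

$$\sum_g\min\{x_g,W\}\ge WM^2/H\qquad\text{for all }0<W\le H/(2M).\tag{2}$$

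For $W=H/(2M)$, this follows from $\min\{x,W\}\ge x-x^2/(4W)$. It extends to smaller $W$ because $\min\{x,W\}/W$ is nonincreasing in $W$.

## 4 Networks with Misinformed Voters

Let $X$ be a nonempty set of voters. A set $S$ *cuts off* a voter $v$ from $X$ if every directed path from $v$ to $X$ meets $S$, endpoints included. Let $c_X(s)$ be the largest number of voters cut off from $X$ by a set of at most $s$ voters. We define

$$Q(X)=\sum_{s=1}^{\infty}\Big(\frac{c_X(s)}{s}\Big)^2,\qquad \kappa(G)=\min_{X\ne\emptyset}\frac{n^2}{|X|\,Q(X)}.$$

We always have $Q(X)\le\pi^2n^2/6$, with equality when $|X|=1$. Hence $0<\kappa(G)<1$.

We will see that $Q(X)$ is, up to constants, the least value of $\|w_d\|^2$ over delegations whose gurus lie in $X$. An equal split among the members of $X$ would give $n^2/|X|$. So $\kappa$ measures how evenly every set of voters can share the electorate.

**Theorem 4.1.** *Let $G$ be a strongly connected network and $\kappa=\kappa(G)$.*

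*(i) For every accuracy vector $p$, one can compute in polynomial time a delegation $d$ with $\varepsilon(d,p)\le\exp(-2^{-15}\kappa\, I(p))$.*

*(ii) Let $0\le r<1/2$ and $\rho=\min\{1/2,\,1-2r\}$. There is an accuracy vector $p$ with all entries at least $r$ such that $I(p)=\rho^2/(400\kappa)$ and $\varepsilon_G(p)\ge1/40$.*

By (ii), a bound $\varepsilon_G(p)\le e^{-\alpha I(p)}$ can hold for all such vectors only if $\alpha\le1500\,\kappa/\rho^2$.

**Idea of the proof.** If all informed voters have the same bias, it suffices to share the electorate evenly among them. In general, the information may be spread over many scales of bias, none of which holds a constant fraction of it. We therefore build one forest for each scale and graft these forests onto each other, from the smallest bias to the largest. A later forest may take voters from an earlier one, but it takes them to gurus above a higher bias threshold. The weights that it creates are controlled by a geometric series.

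The first lemma handles one scale. For later use, we let each voter $v$ have a rational *supply* $a(v)\ge0$, and write $a(Y)=\sum_{v\in Y}a(v)$. We define $c_{X,a}(s)$ and $Q(X,a)$ as above, measuring the voters that are cut off by their total supply. The proof is deferred to Appendix B.

**Lemma 4.2.** *Given $X$ and $a$, one can compute in polynomial time disjoint trees $(T_g)_{g\in X}$, with $T_g$ rooted at $g$, that contain all voters of positive supply and satisfy $\sum_g a(T_g)^2\le64\,Q(X,a)$.*

The second lemma describes one grafting step.

**Lemma 4.3.** *Let $d$ be a delegation, let $(T_g)_{g\in R}$ be disjoint trees with root set $R$, and let $0<t_g\le|T_g|$ for $g\in R$. One can compute in polynomial time a delegation $d'$ and a set of marked voters such that:*

*(a) each $g\in R$ is a guru of weight at least $t_g$, and every voter either has her guru in $R$ or has the same guru as in $d$;*

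*(b) the tree of $g\in R$ in $d'$ contains at most $t_g$ marked voters, and the other trees contain none;*

*(c) the unmarked voters of any tree of $d'$ lie in a single tree of $d$.*

*Proof.* For each $g\in R$ we maintain a *core* $C_g$, a subtree of $T_g$ rooted at $g$. Initially $C_g=\{g\}$. The roots vote, the other core voters delegate as in their trees $T_g$, and everybody else acts as in $d$. A delegation path that enters a core never leaves it, so there are no cycles.

While some $g\in R$ has weight less than $t_g$, we add to $C_g$ a voter $v\in T_g\setminus C_g$ whose parent lies in $C_g$. Such a voter exists because $|C_g|<t_g\le|T_g|$. After at most $n$ steps the process stops, and (a) holds.

When $v$ is added to $C_g$, the only voters who can change guru are those whose current path passes through $v$, and they now have guru $g$. Since $v$ was in no core, they reach $v$ along arcs of $d$. Hence they lie in a single tree of $d$.

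If $C_g$ was ever enlarged, mark the voters of the final tree of $g$ who already had guru $g$ just before the last enlargement. There are fewer than $t_g$ of them. The unmarked voters of this tree all arrived at that enlargement, because $g$ gains no voter afterwards. Every other tree of $d'$ uses only arcs of $d$, and we mark nobody in it. This proves (b) and (c). ∎

We now combine the scales. Suppose that $I(p)>0$, and let $J\ge1$ be the least integer such that every positive bias exceeds $2^{-J}$. For $1\le j\le J$, put

$$X_j=\{v: b_v>2^{-j}\},\qquad m_j=|X_j|,\qquad A=\sum_{j=1}^J m_j4^{-j}.$$

Then $X_1\subseteq\dots\subseteq X_J$. A voter who first appears in $X_j$ has $b_v^2\le4\cdot4^{-j}$, so $A\ge I(p)/4$. Indices with $m_j=0$ are skipped in what follows.

**Lemma 4.4.** *Let $\gamma,\theta>0$ and $W_j=\theta2^{-j}$. Suppose that we are given*

- *a delegation $d_0$ whose gurus have nonnegative bias, with $\|w_{d_0}\|^2\le4\gamma\theta^2A$, and*
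- *for each $j$, a family $\mathcal F_j$ of disjoint trees rooted in $X_j$, with $\sum_{T\in\mathcal F_j}\min\{|T|,W_j\}\ge\gamma W_jm_j$.*

*Then one can compute in polynomial time a delegation $d$ with $\varepsilon(d,p)\le\exp(-\gamma I(p)/448)$.*

*Proof.* Scale down the numbers $\min\{|T|,W_j\}$, for $T\in\mathcal F_j$, to obtain targets $t_g$ whose sum is exactly $\gamma W_jm_j$. Start from $d_0$. In rounds $j=J,J-1,\dots,1$, apply Lemma 4.3 to the current delegation and to $\mathcal F_j$ with these targets. Let $d$ be the result and $w=w_d$.

We first bound the mean $\mu$. After round $j$, at least $\gamma W_jm_j$ voters have their guru in $X_j$. By (a) this remains true, since the roots of all later rounds lie in $X_j$. Every final guru $g$ has nonnegative bias, and therefore $b_g\ge\sum_{j:\,g\in X_j}2^{-j-1}$. Consequently,

$$\mu\ge\sum_j2^{-j-1}\gamma W_jm_j=\gamma\theta A/2.$$

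We next bound $\|w\|$. Say that a voter has *type* $j$ if $j$ is the smallest index of a round in which she was marked, and type $0$ if she was never marked. Let $u_j(g)$ be the number of voters of type $j$ in the final tree of $g$, so that $w=u_0+u_1+\dots+u_J$.

Fix a final tree. By (c) and induction on $j$, its voters who were not marked in rounds $1,\dots,j-1$ lie in a single tree of the delegation produced by round $j$. By (b), it follows that for $j\ge1$,

$$\max_g u_j(g)\le W_j,\qquad\sum_g u_j(g)\le\gamma W_jm_j.$$

Therefore

$$\|u_1+\dots+u_J\|^2\le\sum_j\gamma W_jm_j\Big(W_j+2\sum_{k>j}W_k\Big)\le3\gamma\theta^2A.$$

In the same way, the type-0 voters of each final tree lie in a single tree of $d_0$. These sets are disjoint, so $\|u_0\|^2\le\|w_{d_0}\|^2\le4\gamma\theta^2A$. By the triangle inequality,

$$\|w\|^2\le(2+\sqrt3)^2\gamma\theta^2A\le14\gamma\theta^2A.$$

Thus $\mu^2/(2\|w\|^2)\ge\gamma A/112\ge\gamma I(p)/448$, and Lemma 3.2(a) applies. ∎

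*Proof of Theorem 4.1.* (i) We may assume that $I(p)>0$. Lemma 4.2 with unit supplies gives, for each $j$, a delegation $d_j$ with guru set $X_j$ and $\|w_{d_j}\|^2\le64n^2/(\kappa m_j)$. Let $\mathcal F_j$ be its family of trees. Put

$$\gamma=\min_j\frac{n^2}{m_j\|w_{d_j}\|^2}\ge\frac{\kappa}{64},\qquad B=\max_j m_j2^{-j},\qquad\theta=\frac{n}{2\gamma B}.$$

Then $W_j\le n/(2\gamma m_j)$. Inequality (2), with $M=n$ and $H=n^2/(\gamma m_j)$, gives the second hypothesis of Lemma 4.4.

For the first hypothesis, take $d_0=d_J$. Since $B^2\le m_JA$,

$$\|w_{d_J}\|^2\le\frac{n^2}{\gamma m_J}\le\frac{n^2A}{\gamma B^2}=4\gamma\theta^2A.$$

The claim follows from Lemma 4.4, as $64\cdot448<2^{15}$.

(ii) Let $X$ attain $\kappa$. Give its members the bias $b=\rho\sqrt{Q(X)}/(20n)<1/2$, and give all other voters the bias $-\rho$. All accuracies are at least $r$, and $I(p)=|X|b^2=\rho^2/(400\kappa)$.

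Consider any delegation, with weight vector $w$. Let $x_1\ge x_2\ge\cdots$ be its weights, padded with zeros, and let $D$ be the total weight of the gurus outside $X$. Suppose that a voter is cut off from $X$ by $S$ and has her guru in $X$. Then she lies in one of the at most $|S|$ trees that meet $S$. Hence

$$c_X(s)\le D+x_1+\dots+x_s.$$

Hardy's inequality [13] states that $\sum_s\big((y_1+\dots+y_s)/s\big)^2\le4\sum_s y_s^2$ for nonnegative numbers $y_s$. Applied to $(D+x_1,x_2,x_3,\dots)$, it gives $\sqrt{Q(X)}\le2(\|w\|+D)$. Therefore

$$\mu\le bn-\rho D\le\frac{\rho(\|w\|+D)}{10}-\rho D\le\frac{\|w\|}{10},$$

and Lemma 3.2(b) applies. ∎

**Undirected networks.** Let $N(Z)$ be the set of voters outside $Z$ that have a neighbor in $Z$. The *vertex expansion* of an undirected network is

$$h(G)=\min_{1\le|Z|\le n/2}\frac{|N(Z)|}{|Z|}.$$

The following comparison is proved in Appendix B.

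**Proposition 4.5.** *Every connected undirected network satisfies $h(G)/6\le\kappa(G)\le4h(G)$.*

In the undirected case, a single cut thus determines $\kappa$ up to a constant. In the directed case, the whole series $Q(X)$ is needed.

**Example 1.** Take $k$ hubs, each with arcs to all other voters. For $1\le i\le k$, add a group of $\lceil\sqrt{k/i}\,\rceil$ voters whose only out-neighbor is hub $i$. If needed, add one voter to the first group to make $n$ odd. Then $n=\Theta(k)$. For the set $X$ of hubs, $c_X(s)\ge\sqrt{ks}$ when $s\le k$, so $\kappa=O(1/\log n)$.

A single cut of size $s$ only certifies a lower bound on $Q(X)$ of order $c_X(s)^2/s$. Here this quantity is $O(n^2/|X|)$ for all $X$ and $s$. This is clear if $s\ge\min\{|X|,k\}$. Otherwise, a set of $s$ voters cuts off only itself and the groups of its hubs, which is $O(\sqrt{ks})$ voters.

## 5 Networks without Misinformed Voters

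When all accuracies are at least $1/2$, a voter who reaches no informed guru can vote herself. She adds noise but no negative bias. It is then enough for the informed voters to collect a part of the electorate, and a weaker form of connectivity suffices.

Let $\partial Z$ be the set of members of $Z$ that have an in-neighbor outside $Z$. We define the *small-set expansion* of $G$ as

$$\eta(G)=\min_{Z\ne\emptyset}\max\Big\{\frac{|Z|}{n},\frac{|\partial Z|}{|Z|}\Big\}\in[1/n,\,1].$$

Thus every set $Z$ of fewer than $\eta n$ voters satisfies $|\partial Z|\ge\eta|Z|$, and $\eta$ is the largest number with this property.

**Theorem 5.1.** *Let $G$ be a strongly connected network and $\eta=\eta(G)$.*

*(i) For every $p$ with all entries at least $1/2$, one can compute in polynomial time a delegation $d$ with $\varepsilon(d,p)\le\exp(-2^{-17}\eta\,I(p))$.*

*(ii) There is a vector $p$ with all entries at least $1/2$ such that $I(p)=1/(400\eta)$ and $\varepsilon_G(p)\ge1/40$.*

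We need one more lemma. A *$U$-flow to $X$* is a fractional flow along the arcs of $G$ with three properties. Each voter injects at most one unit, all flow is absorbed in $X$, and at most $U$ units visit any voter, counting her own injection. Its *value* is the total amount injected.

**Lemma 5.2.** *Let $0<\lambda\le\eta(G)$ and $|X|=m\ge1$, and let $U>0$ satisfy $\lambda U^2m\le n$. Then there is a $U$-flow to $X$ of value $\lambda Um$.*

*Proof.* By the max-flow min-cut theorem, the maximum value equals $U|S|+|Y|$ for some $S\subseteq V$, where $Y$ is the set of voters that $S$ does not cut off from $X$. The set $Z=S\cup Y$ contains $X$ and satisfies $\partial Z\subseteq S$. There are three cases.

- If $U\le1$, the value is at least $U|Z|\ge\lambda Um$.
- If $|Z|<\lambda n$, the value is at least $U|\partial Z|\ge\lambda Um$.
- If $U>1$ and $|Z|\ge\lambda n$, the value is at least $|Z|\ge\sqrt{\lambda nm}\ge\lambda Um$.

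Scaling down a maximum flow gives the exact value. ∎

*Proof of Theorem 5.1.* (i) Assume that $I(p)>0$, and define $X_j$, $m_j$ and $A$ as in Section 4. For each $\lambda\in\{1,\frac12,\frac14,\dots\}$, choose a power of two $\tau$ with $n/4\le\lambda\tau^2A\le n$, and put $U_j=\tau2^{-j}$.

Take the first $\lambda$ for which, for every $j$, there is a $U_j$-flow to $X_j$ of value $M_j=\lambda U_jm_j$. This is tested by maximum flow computations. Since $\lambda U_j^2m_j\le\lambda\tau^2A\le n$, Lemma 5.2 shows that the search stops with $\lambda>\eta/2$.

Let $a_j(v)\le1$ be the amount injected by $v$ in the $j$-th flow. A set of $s$ voters cuts off supply at most $\min\{sU_j,M_j\}$. By (1), $Q(X_j,a_j)\le2M_jU_j$. Lemma 4.2 therefore gives a family $\mathcal F_j$ of disjoint trees rooted in $X_j$ with

$$\sum_{T\in\mathcal F_j}a_j(T)=M_j,\qquad\sum_{T\in\mathcal F_j}a_j(T)^2\le128M_jU_j.$$

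Put $\theta=64\tau$ and $\gamma=\lambda/128$, so that $W_j=64U_j$. As $|T|\ge a_j(T)$, inequality (2) gives

$$\sum_{T\in\mathcal F_j}\min\{|T|,W_j\}\ge\frac{W_jM_j}{128U_j}=\gamma W_jm_j.$$

Let $d_0$ be direct voting. All its gurus have nonnegative bias, and $\|w_{d_0}\|^2=n\le128\lambda\tau^2A=4\gamma\theta^2A$. Lemma 4.4 applies with $\gamma>\eta/256$, and $256\cdot448<2^{17}$.

(ii) Let $Z$ attain $\eta$, so that $|Z|\le\eta n$ and $|\partial Z|\le\eta|Z|$. We have $\eta|Z|\ge1$. Indeed, either $Z=V$ and $\eta=1$, or $\partial Z\ne\emptyset$ by strong connectivity. Give the members of $Z$ the bias $b=1/(20\sqrt{\eta|Z|})\le1/20$, and give all other voters bias $0$. Then $I(p)=1/(400\eta)$.

Consider any delegation, with weight vector $w$. The weights are integers, so $\|w\|^2\ge n$, and hence $|Z|\le\sqrt{\eta|Z|}\,\|w\|$. A voter outside $Z$ whose guru is in $Z$ lies in one of the at most $|\partial Z|$ trees that meet $\partial Z$. By the Cauchy–Schwarz inequality,

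$$\mu\le b\big(|Z|+\sqrt{|\partial Z|}\,\|w\|\big)\le2b\sqrt{\eta|Z|}\,\|w\|=\|w\|/10.$$

Lemma 3.2(b) completes the proof. ∎

## 6 Reliable Networks

We can now answer the question of the introduction.

**Theorem 6.1.** *Let $(G_k)$ be a sequence of strongly connected networks.*

*(a) For each $0\le r<1/2$, the sequence is $r$-reliable if and only if $\inf_k\kappa(G_k)>0$. For undirected networks, this is equivalent to $\inf_k h(G_k)>0$.*

*(b) The sequence is $\frac12$-reliable if and only if $\inf_k\eta(G_k)>0$.*

*In the reliable cases, the delegations with vanishing error can be computed in polynomial time.*

*Proof.* Suppose that $\inf_k\kappa(G_k)>0$ and $\varepsilon^*(p^k)\to0$. By Proposition 3.1, $\max\{I,1/(1-p_{\max})\}\to\infty$. The *best guru strategy* of [1] sends all votes to a most accurate voter and has error $1-p_{\max}$. Errors can be evaluated in polynomial time [1, Proposition 1], so we can return the better of this strategy and the delegation of Theorem 4.1(i). Its error is at most

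$$\min\{1-p_{\max},\ \exp(-2^{-15}\kappa I)\},\tag{3}$$

which tends to zero.

Conversely, suppose that $\kappa(G_k)\to0$ along a subsequence. On that subsequence use the vectors of Theorem 4.1(ii), and elsewhere set all accuracies to $1$. Then $\varepsilon^*(p^k)\to0$ by Proposition 3.1, while $\varepsilon_{G_k}(p^k)\ge1/40$ infinitely often.

Proposition 4.5 gives the undirected form of (a). Part (b) follows in the same way from Theorem 5.1. ∎

When accuracies are bounded away from $1$, we also obtain a direct comparison of the errors.

**Corollary 6.2.** *Let $G$ be strongly connected, let $\delta>0$, and suppose that $1/2\le p_{\max}\le1-\delta$. Then one can compute in polynomial time a delegation $d$ with*

$$\varepsilon(d,p)\le\varepsilon^*(p)^{\alpha}\le\varepsilon_G(p)^{\alpha},\qquad\text{where }\alpha=2^{-16}\delta\,\kappa(G).$$

*Proof.* Take the delegation that achieves (3), and let $L=-\ln\varepsilon(d,p)$. Then $L\ge\ln2$ and $L\ge2^{-15}\kappa I$. By Proposition 3.1,

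$$-\ln\varepsilon^*(p)\le2\ln2+I/\delta\le2^{16}L/(\delta\kappa).\qquad∎$$

**Example 2.** The table gives both parameters for some undirected networks. The second row holds with high probability, by [4]. The last row follows from the isoperimetric inequality in the grid [5]: every set $Z$ with $|Z|\le n/2$ has a boundary of size $\Omega(|Z|^{1-1/D})$, and subcubes attain this order. The other rows follow from the definitions and Proposition 4.5.

| Network | $\kappa$ (with misinformation) | $\eta$ (without) |
|---|---|---|
| Complete graph | $\Theta(1)$ | $\Theta(1)$ |
| Random 4-regular graph | $\Theta(1)$ | $\Theta(1)$ |
| Two equal cliques sharing $k$ voters, $1\le k\le n/2$ | $\Theta(k/n)$ | $\Theta(1)$ |
| Grid of fixed dimension $D$ with equal sides | $\Theta(n^{-1/D})$ | $\Theta(n^{-1/(D+1)})$ |

The third row shows what education can replace. It makes a bottleneck between large communities harmless. By Theorem 5.1(ii), it does not help with a small community that few of its members connect to the outside.

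## 7 Conclusion

Among strongly connected networks, we have determined those on which LD can find the ground truth whenever a weighted majority can. The relevant form of connectivity is expansion. In undirected networks it is needed at all scales if voters may be misinformed, and only for small sets otherwise. The same parameters give the best worst-case error exponent per unit of information, up to constant factors.

Several questions remain. First, we do not know whether the factor $\delta$ in Corollary 6.2 can be removed, which matters when many voters are nearly infallible. Second, our lower bounds place the informed voters adversarially. If accuracies are assigned at random, as in the simulations of [1], a weaker condition may suffice. Last, our algorithms are centralized. The construction of Theorem 4.1 uses the accuracies only through the sets $X_j$, and it would be interesting to know whether the voters of an expander can achieve a similar guarantee by local communication.

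## Appendix A: Deferred Proofs from Section 3

Hoeffding's inequality [18] gives, for real weights $w\ne0$ with $\mu=\sum_v w(v)b_v\ge0$,

$$\Pr\Big[\sum_v w(v)\xi_v\le0\Big]\le\exp\big(-\mu^2/(2\|w\|^2)\big).\tag{4}$$

*Proof of Proposition 3.1.* For the upper bounds, put all weight on a most accurate voter, or apply (4) with $w(v)=\max\{b_v,0\}$. The second bound is trivial if $I(p)=0$.

For the lower bound, raise every accuracy below $1/2$ to $1/2$. This does not increase the error of any rule with nonnegative weights. Let $P$ and $P'$ be the laws of $\xi$ and $-\xi$. A weighted majority rule is symmetric, so its error equals

$$\tfrac12\big(P[\text{rule outputs }{-1}]+P'[\text{rule outputs }{+1}]\big)\ge\tfrac12\sum_x\min\{P(x),P'(x)\}.$$

The Bretagnolle–Huber inequality ([6]; see [20, Lemma 2.6]) states that the last sum is at least $\frac12e^{-\mathrm{KL}(P\|P')}$. Finally, since $\ln t\le t-1$,

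$$\mathrm{KL}(P\|P')=\sum_{v:\,b_v>0}b_v\ln\frac{p_v}{1-p_v}\le\sum_{v:\,b_v>0}\frac{b_v^2}{1-p_v}\le\frac{I(p)}{1-p_{\max}}.\qquad∎$$

*Proof of Lemma 3.2.* Part (a) follows from (4).

For (b), let $Y=\sum_v w(v)(\xi_v-b_v)$ and $\sigma^2=\mathbb EY^2\ge\frac34\|w\|^2$. As $|b_v|\le1/2$,

$$\mathbb E(\xi_v-b_v)^4=(1-b_v^2)(1+3b_v^2)\le3(1-b_v^2)^2.$$

By independence, $\mathbb EY^4\le3\sigma^4$. Hölder's inequality then gives $\mathbb E|Y|\ge\sigma^3/\sqrt{\mathbb EY^4}\ge\sigma/\sqrt3$. Using $\mathbb EY=0$ and the Cauchy–Schwarz inequality, we get

$$\frac{\sigma}{2\sqrt3}\le\mathbb E\max\{-Y,0\}\le\frac\sigma8+\sigma\sqrt{\Pr[Y<-\sigma/8]}.$$

Hence $\Pr[Y<-\sigma/8]\ge\big(\frac1{2\sqrt3}-\frac18\big)^2>\frac1{40}$. Since $\mu\le\|w\|/10\le\sigma/8$, the wrong alternative wins on this event. ∎

## Appendix B: Deferred Proofs from Section 4

*Proof of Lemma 4.2.* We start from a lexicographically balanced fractional flow, in the spirit of Megiddo [15]. We round it with the operations of Chen et al. [9], modified at certain bottleneck voters.

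**The fractional flow.** Delete all arcs leaving $X$. Every voter can still reach $X$. For a nonnegative flow on the arcs, let the *throughput* $\varphi(v)$ be $a(v)$ plus the inflow of $v$. We require that each $v\notin X$ has outflow $\varphi(v)$.

Among these flows, choose one whose throughput vector, sorted in nonincreasing order, is lexicographically smallest. Minimizing in this sense a list of linear functions over a polyhedron takes polynomial time [16]. The flow is acyclic, because canceling a cycle lowers some throughputs and raises none.

For $j\in\mathbb Z$, let $Z_j$ be the set of voters all of whose paths to $X$ contain a voter of throughput at least $2^j$, endpoints included. Let $S_j$ consist of the members of $Z_j$ that lie in $X$ or have an out-neighbor outside $Z_j$. Then $S_j$ cuts off all of $Z_j$ from $X$, and every $v\in S_j$ has $\varphi(v)\ge2^j$.

*Claim. A voter $u$ with an out-neighbor $u'\notin Z_j$ sends no flow into $Z_j$.*

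Suppose that $u$ sends flow to $v\in Z_j$. Follow the flow from $v$ along a path $P$ to $X$. This path contains a voter of throughput at least $2^j$. There is also a path $P'$ from $u'$ to $X$ that contains no such voter. Move a small amount $\delta$ of flow from $uP$ to $uP'$. No throughput that was at least $2^j$ increases, and one of them decreases. All the others stay below $2^j-\delta$ if $\delta$ is small enough. This contradicts the choice of the flow and proves the claim.

Every voter outside $Z_j\cup X$ has an out-neighbor outside $Z_j$. So, by the claim, no flow enters $Z_j$ from outside. Moreover, the voters of $S_j$ send no flow into $Z_j$, while those of $Z_j\setminus S_j$ send all their flow into $Z_j$. Flow conservation gives

$$a(Z_j)=\sum_{v\in S_j}\varphi(v)\ge2^j|S_j|.$$

It follows that $c_{X,a}(s)/s>2^{j-1}$ for each of the $|S_j|$ integers $s$ with $|S_j|\le s<2|S_j|$. Therefore

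$$\sum_{j\in\mathbb Z}4^j|S_j|\le\sum_{s\ge1}\ \sum_{j:\,2^j<2c_{X,a}(s)/s}4^j\le\frac{16}{3}Q(X,a).\tag{5}$$

For a voter $v$ with $\varphi(v)>0$, let her *level* $\ell(v)$ be the largest $j$ with $v\in Z_j$. Then $\varphi(v)<2^{\ell(v)+1}$. Call $v$ a *gate* if $v\in S_{\ell(v)}$. Members of $X$ with positive throughput are gates. A voter who is not a gate sends flow only to voters of her own level. By (5),

$$\Gamma:=\sum_{v\text{ gate}}4^{\ell(v)}\le\frac{16}{3}Q(X,a).$$

From now on, $\varphi$, the levels and the gates always refer to this initial flow.

**The rounding.** Start with the trees $T_g=\{g\}$ for $g\in X$, and call the voters outside the trees *free*. We maintain the following invariants. Only free voters send flow, and only on arcs used by the initial flow. The outflow of a free voter $v$ equals $a(v)$ plus her inflow, and is at most $\varphi(v)$.

The *load* of a tree $T$ is $a(T)$ plus the flow that enters $T$. Let $\Psi$ be the sum of the squared loads. Whenever a free voter sends flow to several members of one tree, we move this flow onto one of the arcs concerned. This changes no load.

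*Operation 1.* If a free voter sends positive flow, all of it to one tree, attach her to that tree through the arc that carries it, and erase the flow on this arc. No load changes.

Suppose that some flow remains and Operation 1 does not apply. Form an auxiliary digraph whose nodes are the free voters that send flow and the trees that receive flow. It has a *forward* arc for every arc that carries flow. For every forward arc from a voter $v$ to a tree $T$, it also has a *backward* arc from $T$ to $v$. Every node has an outgoing arc. Choose a strongly connected component $K$ that no arc leaves. It has at least two nodes.

*Operation 2.* Suppose that $K$ contains a simple directed cycle of length at least three. Let $\delta$ be the least flow on a forward arc of this cycle. Subtract $\delta$ on its forward arcs, and add $\delta$ on the arcs that it traverses backward. Each tree on the cycle keeps its load. Each free voter on it either loses $\delta$ of both inflow and outflow, or only redistributes her outflow. So the invariants hold, $\Psi$ is unchanged, and some arc becomes empty.

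An arc of $K$ between two free voters lies on such a cycle, because the flow is acyclic. If there is no such arc, all arcs of $K$ come in opposite pairs, and any cycle of the underlying undirected graph will do. We can thus find a cycle in polynomial time, unless the underlying graph is a tree whose edges join free voters to trees $T_g$.

In that case, take a leaf of $K$. It is not a free voter, since Operation 1 does not apply. So it is a tree $T$ that receives flow from exactly one voter $v$. This voter sends flow only to trees, and to at least two of them.

*Operation 3.* Suppose that $v$ is a gate. Let $x_i>0$ be the amounts that she sends to the various trees, and let $y_i+x_i$ be the loads of these trees. Redirect all her flow to a tree with the smallest $y_i$, and attach her to it. With $x=\sum_i x_i$, the change in $\Psi$ is

$$2x\min_i y_i+x^2-\sum_i(2x_iy_i+x_i^2)\le x^2<4\cdot4^{\ell(v)}.$$

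*Operation 4.* Suppose that $v$ is not a gate. Let her send $x>0$ to $T$ and $x'>0$ to another tree $T'$, and let $L$ and $L'$ be the loads of these trees.

- If $L+x'\le L'$, redirect the amount $x'$ to $T$. The change in $\Psi$ is $2x'(L+x'-L')\le0$.
- Otherwise, redirect the amount $x$ to $T'$. The change in $\Psi$ is $2x(L'+x-L)<2x(x+x')<8\cdot4^{\ell(v)}$. We say that $T$ is *closed*. It never receives flow again.

Each operation empties an arc, and no empty arc is ever refilled. The process therefore ends after at most $|E|$ operations, which only add and subtract flow values. At the end no flow remains. All voters of positive supply then lie in the trees, and $\Psi=\sum_g a(T_g)^2$.

**The cost.** Initially $\Psi=\sum_{g\in X}\varphi(g)^2$. Operation 3 is applied at most once to each gate outside $X$. Together, these contribute at most $4\Gamma$.

Now suppose that Operation 4 closes $T$ at a voter $v$. As $v$ is not a gate, her arc into $T$ ends at a voter of level $\ell(v)$. Follow the arcs of $T$ from this voter toward the root. They all carried initial flow, so the level stays equal to $\ell(v)$ up to and including the first gate. There is such a gate, because the root is one. We charge the increase in $\Psi$ to this gate.

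The trees are disjoint and each is closed at most once, so no gate is charged twice. These increases thus total at most $8\Gamma$. We conclude that

$$\sum_g a(T_g)^2\le12\Gamma\le64\,Q(X,a).\qquad∎$$

*Proof of Proposition 4.5.* Write $h=h(G)$. A set of $(n-1)/2$ voters shows that $h\le2$.

For the lower bound, fix $X$ with $|X|=m\ge1$ and a set $S$ of at most $s$ voters. Split $V\setminus S$ into the set $Y$ of voters cut off from $X$ and the remaining set $Y'$. No edge joins $Y$ to $Y'$, and $X\subseteq Y'\cup S$. One of $Y$ and $Y'$ has at most $n/2$ members, and hence at most $s/h$ members.

If this set is $Y$, then $S$ cuts off at most $s+s/h\le3s/h$ voters. If it is $Y'$, then $m\le3s/h$. In both cases $S$ cuts off at most $3sn/(hm)$ voters. Thus

$$c_X(s)\le\min\Big\{n,\ \frac{3sn}{hm}\Big\}.$$

By (1), $Q(X)\le6n^2/(hm)$. Hence $\kappa(G)\ge h/6$.

For the upper bound, let $X$ attain $h$, and let $s_0=|N(X)|=h|X|\ge1$. The set $N(X)$ cuts off all of $V\setminus X$, so $c_X(s)\ge n/2$ for all $s\ge s_0$. Therefore

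$$Q(X)\ge\frac{n^2}{4}\sum_{s\ge s_0}\frac1{s^2}\ge\frac{n^2}{4s_0},$$

and $\kappa(G)\le4s_0/|X|=4h$. ∎
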